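# The precision at which quantum generative models need a quantum sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum generative models are often trained classically from their parity correlators, with the maximum mean discrepancy (MMD) as loss. Herbst, Brandić and Pérez-Salinas analyzed this loss on product, pseudo-independent and peaked distributions. We ask whether the loss sees anything beyond these families that a classical computer cannot reproduce, and show that this depends on the precision. Every distribution on $n$ bits is within squared MMD $\delta$ of a mixture of product distributions that can be sampled from its correlators alone. The cost is $\operatorname{poly}(n)\,2^{O(1/\delta)}$ for low-order Gaussian kernels, and $n^{O(1/\delta)}$ for all bandwidths at once. At precision $n^{-\epsilon}$ the answer changes. We construct polynomial-size quantum circuits whose correlators are all classically estimable, but for which reaching this loss classically is as hard as factoring. For a loss on selected four-bit correlators, constant precision is already hard. For IQP circuits accessed through their phases, both tasks are NP-hard.

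## I. Introduction

Instantaneous quantum polynomial (IQP) circuits, and several other generative models, can be trained without a quantum computer, because their parity correlators are classically estimable [2, 3]. Quantum hardware is then needed only to produce samples. However, the evidence that sampling is hard concerns total variation distance, while the model is trained and tested with the much weaker MMD [4, 5].

Herbst, Brandić and Pérez-Salinas [1] studied this loss on three families of distributions. Product distributions are easy to sample. Pseudo-independent distributions, which model circuits with sampling hardness, look uniform to the loss. Peaked distributions fit in a classical memory. Each family thus has a classical surrogate, although Ref. [1] cautions that a surrogate may exist and still be hard to find.

This suggests a question. *As far as the loss can tell, is every classically trainable model assembled from these simple families, in a way that a classical computer can find?* Existence alone is trivial, since $1/\delta$ samples of the model form a peaked surrogate with expected loss at most $\delta$. The difficulty is to find one without samples.

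We show that the answer is yes at every fixed precision and for all bandwidths simultaneously. For low-order kernels it remains yes down to loss $1/\log n$. At loss $n^{-\epsilon}$ the answer is no, unless factoring is classically easy. The first result strengthens the spoofing theorem of Crognaletti et al. [6]. The second meets their challenge to find a classically trainable, efficiently preparable model whose loss is hard to match classically.

Section II fixes notation and reviews earlier work. Section III states the results. Sections IV and V discuss verification and quantum machine learning (QML), and Section VI lists what remains open. Full proofs are in the appendices.

## II. Background

### A. Correlators and losses

We write bitstrings as $x\in\{\pm1\}^n$, with $n\ge2$. The correlators of a distribution $p$ are $\hat p(S)=\mathbb E_p\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$.

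**Definition 1 (Correlator access).** Correlator access to $p$ is a classical randomized procedure that, given $S\subseteq[n]$ and $\eta>0$, runs in time $\operatorname{poly}(n,1/\eta)$ and returns a number in $[-1,1]$ whose mean is within $\eta$ of $\hat p(S)$.

An IQP circuit $H^{\otimes n}\operatorname{diag}(e^{i\varphi(z)})H^{\otimes n}$, with $z\in\mathbb F_2^n$, has
$$\hat p_\varphi(S)=\mathbb E_z\cos\big(\varphi(z)-\varphi(z+S)\big).\tag{1}$$
Evaluating the phase $\varphi$ therefore gives correlator access [3].

The Gaussian kernel of bandwidth $\varsigma$ is $k(x,y)=e^{-s\,d_H(x,y)}$, where $s=1/(2\varsigma^2)$ and $d_H$ is the Hamming distance. With $a=1-e^{-s}$,
$$\operatorname{MMD}^2_\varsigma(p,q)=\sum_S w(S)\big(\hat p(S)-\hat q(S)\big)^2,\qquad w(S)=\left(\tfrac a2\right)^{|S|}\left(1-\tfrac a2\right)^{n-|S|}.$$
For $\varsigma^2=\Omega(n)$ the loss is dominated by low-order correlators. As $\varsigma\to0$ it tends to the squared distance $\Delta(p,q)=\sum_x(p(x)-q(x))^2$ of Ref. [1]. Replacing $w$ by another probability distribution $\Lambda$ on subsets defines a *selected loss* $\mathcal L_\Lambda(p,q)$.

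### B. Classical surrogates

Peaked distributions can be recovered from their correlators by the Kushilevitz–Mansour method [9]. Xu et al. [8] give an explicit surrogate for two-body IQP circuits, accurate when the couplings are weak or sparse. Kurkin, Molteni and Dunjko [7] match a given list of correlators under an anticoncentration promise, or, for IQP circuits, when the parities are linearly independent. They also give models for which matching *all* exponentially many correlators at once is hard.

The closest work is Ref. [6]. For $\varsigma^2=\Theta(n)$ and fixed accuracy, it gives a greedy polynomial-time surrogate whose exponent grows with the accuracy. It also proves NP-hardness for a selected loss when only the selected correlators are supplied. Its authors point out that the withheld correlators would reveal the solution, and that the construction gives no quantum advantage.

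## III. Cost of matching the loss

Table I summarizes the results.

| Loss | Accuracy | Classical cost |
|---|---|---|
| Gaussian, $\varsigma^2=\Omega(n)$ | $\delta$ | $\operatorname{poly}(n)\,2^{O(1/\delta)}$, Prop. 2 |
| All bandwidths at once, and $\Delta$ | $\delta$ | $n^{O(1/\delta)}$, Prop. 2 |
| Gaussian, $\varsigma^2=n$ | $n^{-\epsilon}$ | hard, Props. 3 and 4 |
| Selected, order at most 4 | small constant | hard, Props. 3 and 4 |

*Table I. Cost of surrogate sampling with access to all correlators.*

### A. Reduction to product distributions

The surrogate draws some bits from their true conditional distributions and the rest independently. The question is when to switch. A narrow kernel can respond to correlations among extensively many bits, so the number of conditioned bits should not be fixed in advance. On the other hand, conditioning on a nearly deterministic bit costs almost nothing. We therefore measure time by the variance of the bits drawn.

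For a distribution $\mu$, let $V(\mu)=\sum_j\operatorname{Var}_\mu(x_j)$, and let $\pi_\mu$ be the product of its one-bit marginals.

**Definition 2 (Pinning sampler).** Fix an integer $L\ge1$ and $K\in[2,\infty]$. Draw $U$ uniformly from $[0,L]$, and order the bits uniformly at random. Let $\mu_t$ be $p$ conditioned on the first $t$ bits drawn, and set
$$g_t=\frac{V(\mu_t)}{n-t}+\frac1K .$$
For $t=0,1,\dots$, stop if $t=n$ or $g_0+\dots+g_t>U$. Otherwise draw the next bit from its marginal under $\mu_t$. On stopping at time $T$, output a sample of $\pi_{\mu_T}$.

**Proposition 1 (Decomposition at all bandwidths).** There is an absolute constant $C$ such that, for every $p$, the output distribution $q$ of the pinning sampler satisfies
$$\operatorname{MMD}^2_\varsigma(p,q)\le \frac CL\qquad\text{for all }\varsigma^2\ge\frac n{2K}.$$
Except with probability $2e^{-L}$, the pinned pattern has probability at least $(2\min\{K,n\})^{-4L}$ under $p$.

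The proof, in Appendix B, uses a bounded potential that grows whenever $\mu_t$ is far from $\pi_{\mu_t}$. Weakening correlations by pinning is a known technique [10], and Arnese and Lacker use the Gaussian MMD to measure the independence of typical marginals [11]. The new ingredients here are the variance clock and a potential inequality that is uniform in both $n$ and $\varsigma$.

The second claim of Proposition 1 means that additive estimates of correlators suffice to run the sampler.

**Proposition 2 (Surrogate sampling).** Given correlator access to $p$, $\delta\in(0,1)$ and $K\in[2,\infty]$, a classical algorithm samples in time $\operatorname{poly}(n)\min\{K,n\}^{O(1/\delta)}$ from a distribution $q$ with $\operatorname{MMD}_\varsigma^2(p,q)\le\delta$ for all $\varsigma^2\ge n/(2K)$.

For constant $K$, the exponent of $n$ does not depend on $\delta$, and loss $1/\log n$ is reached in polynomial time. For $K=\infty$, one sampler serves every bandwidth, every mixture of bandwidths, and $\Delta$.

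The rate $1/L$ is optimal for pinning. Take $n=4\ell$ bits forming $2\ell$ independent pairs of equal, unbiased bits. Pinning at most $\ell$ bits and completing independently leaves at least half of the pairs uncorrelated. At $\varsigma^2=n$ this costs $\Omega(\ell/n^2)=\Omega(1/\ell)$. Our sampler with $K=2$ pins at most $2L$ bits.

### B. Hardness at finer precision

A hard instance needs correlators that force every matching sampler to solve a problem, while revealing nothing about the solution. Zero-knowledge proofs have this property.

**Proposition 3 (Quantum advantage in the loss).** There is a constant $\delta_0>0$ such that, for every $\epsilon>0$, there is a family of distributions $p$ on $n$ bits with the following properties.

1. An efficiently constructible polynomial-size quantum circuit samples $p$ to total variation error $2^{-n}$.
2. The description of the instance gives correlator access to $p$, at all orders.
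3. If a classical polynomial-time algorithm, given any instance and its circuit, samples from some $q$ with $\operatorname{MMD}^2_{\sqrt n}(p,q)\le n^{-\epsilon}$, then integers can be factored in randomized polynomial time.
4. The same conclusion follows from $\mathcal L_\Lambda(p,q)\le\delta_0$, for an efficiently computable $\Lambda$ supported on sets of at most four bits.

The circuit runs Shor's algorithm [14] and outputs a slightly noisy zero-knowledge probabilistically checkable proof (PCP) [12] about the factors. Zero knowledge supplies the low-order correlators. Noise suppresses the others, as in Ref. [17]. The proof is in Appendix C.

These circuits are not IQP circuits. The next result transfers the obstruction to IQP, for algorithms that use the circuit only by evaluating its phase.

**Proposition 4 (IQP with phase queries).** Fix $\epsilon>0$. Suppose that a classical polynomial-time algorithm, given queries to an arbitrary phase function $\varphi$, samples from some $q$ with $\operatorname{MMD}^2_{\sqrt n}(p_\varphi,q)\le n^{-\epsilon}$. Then $\mathsf{NP}=\mathsf{RP}$. The same holds if it achieves $\mathcal L_\Lambda(p_\varphi,q)\le\delta_0$ for every supplied $\Lambda$ on sets of at most four bits.

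The proof, in Appendix D, takes $\varphi$ to be a Gaussian process whose covariance is given by the correlators of a zero-knowledge proof. Correlated Gaussian oracles are familiar from Forrelation [18]. Here their role is that classical queries can be answered without knowing the witness.

## IV. Verification

Ref. [1] considers an MMD test which, with $m$ samples from each distribution and fixed significance, accepts below a threshold of order $m^{-1/2}$. The unbiased estimator has variance $O(\operatorname{MMD}^2/m+1/m^2)$.

Apply Proposition 2 with $\delta$ equal to half the threshold. At $\varsigma^2=n$, a classical sampler then passes with probability $1-O(m^{-1/2})$, at cost $\operatorname{poly}(n)2^{O(\sqrt m)}$. With $O(\log^2n)$ samples, this test therefore cannot certify quantum advantage for any model with correlator access.

With $m=n^{3\epsilon}$, the test rejects independent samples of loss above $n^{-\epsilon}$ with high probability. Passing it on the whole family of Proposition 3 is then as hard as factoring.

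## V. Implications for QML

For any target distribution, replacing a model by its surrogate changes the MMD to that target by at most $\sqrt\delta$. A model with correlator access can therefore have no constant advantage in Gaussian MMD over polynomial-time classical samplers. This holds whether or not it anticoncentrates, and tuning the bandwidth does not help.

Ref. [1] concludes that generative advantage must come from something other than anticoncentration. Proposition 3 gives such a source, and it is visible in the loss itself. Trainable parameters can be added by appending commuting $X$-rotations after the measurement and measuring again. This multiplies each correlator by an IQP correlator, so classical access is preserved.

The advantage concerns sampling from a model's description. It is not a learning separation, since anyone who holds enough samples can reach a small MMD by resampling them [6, 7].

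## VI. Conclusion

At fixed precision, the Gaussian MMD sees only mixtures of product distributions, and these can be found from the correlators. At inverse-polynomial precision it can see structure that requires a quantum sampler, assuming that factoring is hard.

Our hard circuits contain Shor's algorithm and are not proposed as practical models. The phases in Proposition 4 need not have small circuits, so inverse-polynomial precision remains open for IQP circuits given as explicit gate lists. We also leave open the range of losses between $1/\log n$ and $n^{-\epsilon}$, and whether the cost $n^{O(1/\delta)}$ for narrow kernels can be reduced.

## References

[1] S. Herbst, I. Brandić, A. Pérez-Salinas, *Limits of quantum generative models with classical sampling hardness*, arXiv:2512.24801.

[2] E. Recio-Armengol, S. Ahmed, J. Bowles, arXiv:2503.02934.

[3] M. Van den Nest, Quantum Inf. Comput. 11, 784 (2011).

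[4] A. Gretton et al., J. Mach. Learn. Res. 13, 723 (2012).

[5] M. S. Rudolph et al., npj Quantum Inf. 10, 116 (2024).

[6] G. Crognaletti et al., *Train classically, deploy classically: spoofing quantum generative modeling?*, arXiv:2612.00529.

[7] A. Kurkin, R. Molteni, V. Dunjko, *Towards understanding quantum advantage in generative modeling*, arXiv:2612.02404.

[8] J. Xu, C. Li, D. Zeng, Q. Zhao, *Trained IQP Born machines are classically sampleable at their training precision*, arXiv:2612.25784.

[9] E. Kushilevitz, Y. Mansour, SIAM J. Comput. 22, 1331 (1993); M. Schwarz, M. Van den Nest, arXiv:1310.6749.

[10] A. Montanari, Eur. Trans. Telecommun. 19, 385 (2008); B. Barak, P. Raghavendra, D. Steurer, FOCS 2011; P. Raghavendra, N. Tan, SODA 2012.

[11] M. Arnese, D. Lacker, arXiv:2611.07460.

[12] J. Kilian, E. Petrank, G. Tardos, STOC 1997; T. Gur, J. O'Connor, N. Spooner, *A zero-knowledge PCP theorem*, STOC 2025.

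[13] M. Ben-Or, S. Goldwasser, A. Wigderson, STOC 1988; Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, STOC 2007.

[14] P. W. Shor, SIAM J. Comput. 26, 1484 (1997).

[15] A. Polishchuk, D. Spielman, *Nearly-linear size holographic proofs*, STOC 1994.

[16] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan, SIAM J. Comput. 36, 889 (2006); I. Dinur, O. Reingold, SIAM J. Comput. 36, 975 (2006).

[17] M. Bremner, A. Montanaro, D. Shepherd, Quantum 1, 8 (2017).

[18] S. Aaronson, *BQP and the polynomial hierarchy*, STOC 2010.

## Appendix A: Preliminaries

Extend the kernel to $\mathbb R^n$ by $k(x,y)=e^{-s|x-y|^2/4}$. For finitely supported signed measures, put $\langle\mu,\nu\rangle=\sum_{x,y}\mu(x)\nu(y)k(x,y)$. Then $\operatorname{MMD}_\varsigma(p,q)=\|p-q\|$. Since $0\le k\le1$, we have $\|\nu\|\le\|\nu\|_1$, and $|\nu|\le\mu$ implies $\|\nu\|\le\|\mu\|$. The letter $C$ denotes absolute constants.

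Appendix C uses two published results.

**Theorem A (Bivariate testing [15]).** Let $I$ be a finite subset of a field $\mathbb F$. Let $F_1,F_2:I\times I\to\mathbb F$ be such that each $F_1(i,\cdot)$ and each $F_2(\cdot,j)$ is a polynomial of degree at most $d$. Suppose that they differ on less than a $\beta^2$ fraction of $I\times I$, and that $|I|>2\beta|I|+2d$. Then some polynomial of degree at most $d$ in each variable agrees with both on all but at most a $2\beta^2$ fraction.

**Theorem B (Assignment testers [16]).** For every $\beta>0$ there are $\gamma_0>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas, in the circuit inputs and auxiliary variables, with two properties. Every accepted input extends in polynomial time to a satisfying assignment. If an input has relative distance at least $\beta$ from all accepted inputs, every extension violates at least a $\gamma_0$ fraction of the clauses.

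By padding with dummy variables, we may take each clause to contain three distinct variables.

## Appendix B: The pinning sampler

### 1. A potential inequality

Fix a distribution $\mu$ with $V=V(\mu)>0$. Define
$$m=\mathbb E_\mu x,\qquad \xi=x-m,\qquad v_j=1-m_j^2,\qquad \lambda=\frac{sV}2,\qquad M=\|\mu\|.$$
Let $c_j$ be the signed measure $c_j(x)=\xi_j\mu(x)$, and put
$$A=\frac1V\sum_j\|c_j\|,\qquad B=\frac1V\sum_j\|c_j\|^2 .$$
We compare both $\mu$ and $\pi_\mu$ with $\omega=e^{-\lambda/2}\delta_m$, a damped point mass at their common mean.

**Lemma 1.** We have
$$\|\mu-\omega\|^2\le\min\{M^2,\ \lambda B+\lambda^2A^2\},\tag{B1}$$
$$M^2\le4e^{-\lambda/2}+16A^2+4B.\tag{B2}$$

*Proof.* Let $x,x'$ be independent samples of $\mu$. On the cube, $|\xi|^2=V-2m\cdot\xi$. Put $z=s|\xi|^2/2=\lambda-s\,m\cdot\xi$ and $b=s\,\xi\cdot\xi'/2$. Then $\mathbb Ez=\lambda$, $k(x,m)=e^{-z/2}$ and $k(x,x')=e^{-(z+z')/2}e^b$. With $y=\mathbb Ee^{-z/2}$,
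$$\|\mu-\omega\|^2=M^2-2ye^{-\lambda/2}+e^{-\lambda}=(M^2-y^2)+(y-e^{-\lambda/2})^2.$$
Jensen's inequality gives $y\ge e^{-\lambda/2}$, so this is at most $M^2$. Since $e^b-1\le be^b$ for all real $b$,
$$M^2-y^2=\mathbb E\big[e^{-(z+z')/2}(e^b-1)\big]\le\mathbb E[k(x,x')\,b]=\frac s2\sum_j\|c_j\|^2=\lambda B .$$
Convexity of $z\mapsto e^{-z/2}$ gives
$$0\le y-e^{-\lambda/2}\le\tfrac12\mathbb E\big[(\lambda-z)e^{-z/2}\big]=\frac s2\sum_jm_j\langle c_j,\delta_m\rangle\le\lambda A .$$
This proves (B1).

Expanding $4d_H(x,x')=|\xi-\xi'|^2$ gives
$$V=2d_H(x,x')+m\cdot\xi+m\cdot\xi'+\xi\cdot\xi'.$$
Multiply by $k(x,x')$ and average to obtain $VM^2\le2\mathbb E[k\,d_H]+2VMA+VB$. Splitting at $d_H=V/4$, and using $\mathbb Ed_H=V/2$,
$$\mathbb E[k\,d_H]\le \frac V4M^2+\frac V2e^{-\lambda/2}.$$
Hence $M^2/2\le e^{-\lambda/2}+2MA+B$. The bound $2MA\le M^2/4+4A^2$ gives (B2). ∎

Let $\mu^{(j)}$ be the random distribution obtained by drawing $x_j$ and conditioning on it. Define
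$$\Phi(\mu)=\|\mu\|^{3/2}+e^{-aV(\mu)/4}\in[0,2].$$

**Lemma 2 (Growth of the potential).** For every $\mu$ and every $s>0$,
$$\Big(V+\frac1s\Big)\|\mu-\pi_\mu\|^2\le C\sum_j\big(\mathbb E\,\Phi(\mu^{(j)})-\Phi(\mu)\big).$$

*Proof.* If $V=0$, both sides vanish. Otherwise, restrict all sums to $v_j>0$.

*Step 1: growth of the norm.* Conditioning on $x_j=\sigma$ changes $\mu$ by $c_j(\sigma-m_j)/v_j$. Put $t_j=\|c_j\|/v_j$. This is half the distance between the two conditional distributions, so $t_j\le1$. The less likely value of $x_j$ has probability between $v_j/4$ and $v_j/2$, and it moves $\mu$ by at least $t_j$.

The Hessian of $u\mapsto\|u\|^{3/2}$ is at least $\frac34\|u\|^{-1/2}$ times the identity. The Taylor remainder at $\mu$ for a step of length $t$ is therefore at least $\frac38H(t)$, where
$$H(t)=\frac{t^2}{\sqrt{M+t}}$$
is increasing and convex. The linear term has mean zero, so
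$$\sum_j\big(\mathbb E\|\mu^{(j)}\|^{3/2}-M^{3/2}\big)\ge\frac3{32}VD,\qquad D:=\sum_j\frac{v_j}VH(t_j).\tag{B3}$$
Jensen's inequality gives $D\ge H(A)$. Also $|c_j|\le2\mu$, so $M+t_j\le3M/v_j$ and $v_jH(t_j)\ge\|c_j\|^2/\sqrt{3M}$. Thus
$$A^2\le\sqrt{M+A}\;D,\qquad B\le\sqrt{3M}\;D.\tag{B4}$$
Since $A,M\le1$, it follows that $A^2+B\le4D$.

*Step 2: distance from $\mu$ to $\omega$.* We claim that
$$\|\mu-\omega\|^2\le C\min\{1,\lambda\}\,D.\tag{B5}$$
For $\lambda\le1$ this follows from (B1). For $\lambda>1$ there are three cases.

- If $A\ge M$, then $\|\mu-\omega\|^2\le M^2\le A^2\le4D$.
- If $M^2\ge8e^{-\lambda/2}$, then (B2) gives $\|\mu-\omega\|^2\le M^2\le32(A^2+B)\le128D$.
- Otherwise, (B4) gives $A^2+B\le4\sqrt M D\le8e^{-\lambda/8}D$. By (B1), $\|\mu-\omega\|^2\le8\lambda^2e^{-\lambda/8}D\le CD$.

*Step 3: distance from $\pi_\mu$ to $\omega$.* The distribution $\pi=\pi_\mu$ has the same $m$, $V$ and $\omega$ as $\mu$. The kernel factorizes, so
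$$\|\pi\|^2=\prod_j\Big(1-\frac{av_j}2\Big)\le e^{-aV/2},\qquad \|\xi_j\pi\|^2=\frac{av_j^2}2\prod_{i\ne j}\Big(1-\frac{av_i}2\Big)\le av_j^2\|\pi\|^2.$$
Applying (B1) to $\pi$ gives
$$\|\pi-\omega\|^2\le\min\{1,a(\lambda+\lambda^2)\}\,e^{-aV/2}\le C\min\{1,\lambda\}\,a\,e^{-aV/4}.\tag{B6}$$
The last step is immediate for $\lambda\le1$. For $\lambda>1$, use $\lambda\le aV$ if $s\le1$, and $1\le2a$ if $s>1$.

*Step 4: conclusion.* The law of total variance gives $\mathbb EV(\mu^{(j)})\le V-v_j$. By convexity,
$$\sum_j\big(\mathbb Ee^{-aV(\mu^{(j)})/4}-e^{-aV/4}\big)\ge\frac{aV}4e^{-aV/4}.\tag{B7}$$
We have $(V+1/s)\min\{1,\lambda\}\le\frac32V$. By (B5), (B6) and the triangle inequality, the left side of the lemma is at most $C(VD+aVe^{-aV/4})$. Now apply (B3) and (B7). ∎

### 2. Proof of Proposition 1

Continue drawing bits after time $T$, so that $\mu_0,\dots,\mu_n$ is a martingale independent of $U$. Optional stopping gives $p=\mathbb E\mu_T$, while $q=\mathbb E\pi_{\mu_T}$. Given the order and all the bits, the event $T=t<n$ has probability at most $g_t/L$. Also $\mu_n=\pi_{\mu_n}$. By convexity,
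$$\|p-q\|^2\le\mathbb E\|\mu_T-\pi_{\mu_T}\|^2\le\frac1L\sum_{t<n}\mathbb E\big[g_t\|\mu_t-\pi_{\mu_t}\|^2\big].$$
The condition $\varsigma^2\ge n/(2K)$ means $K\ge sn$, so $g_t\le(V(\mu_t)+1/s)/(n-t)$. The next position is uniform among $n-t$ choices, and pinned positions contribute zero in Lemma 2. The $t$-th summand is therefore at most $C\,\mathbb E[\Phi(\mu_{t+1})-\Phi(\mu_t)]$. The sum telescopes to at most $2C$, which proves the first claim.

Call a step *unusual* if its bit takes the less likely value, with ties broken by a fixed rule. Given the past, step $t$ is unusual with probability at most $g_t/2$. Since $\sum_{t<T}g_t\le L$, the exponential supermartingale shows that the number $Z$ of unusual steps before $T$ satisfies $\mathbb Ee^Z\le e^{(e-1)L/2}$. Hence $\Pr[Z>2L]\le e^{-L}$.

Put $K'=\min\{K,n\}$, so that $T\le K'L$. Fix $U$ and the order. The final patterns are then the leaves of a decision tree, and each leaf is reached with its probability under $p$. A leaf is determined by its set of unusual steps, so at most $(eK'/2)^{2L}$ leaves have $Z\le2L$. Among these, the leaves of probability below
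$$\theta=(2K')^{-4L}$$
have total probability at most $e^{-L}$. Averaging over $U$ and the order proves the second claim. ∎

### 3. Proof of Proposition 2

For $J\subseteq[n]$, we have $p(x_J=y)=\mathbb E_S[\chi_S(y)\hat p(S)]$, where $S$ is a uniform subset of $J$. Set $\eta=e^{-L}/n^2$. By Hoeffding's inequality, any such probability can be estimated to error $\eta\theta$, with failure probability $\eta$, in time $\operatorname{poly}(n)\,\theta^{-O(1)}$.

Run Definition 2 with conditional means computed from $O(n^2)$ such estimates and clipped to $[-1,1]$. Couple this run to the exact one, using the same $U$, order and coins. While the runs agree, the estimates succeed and the pattern has probability at least $\theta$, every mean has error $O(\eta)$. Every partial sum of the $g_t$ then has error $O(n\eta)$.

The runs can therefore separate only in four ways:

- an estimate fails, with probability $O(n^2\eta)$;
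- a bit is drawn differently, with probability $O(n\eta)$;
- $U$ lies within $O(n\eta)$ of an exact partial sum, with probability $O(n^2\eta)$;
- the exact run reaches a pattern of probability below $\theta$, with probability at most $2e^{-L}$.

The output distributions differ by $O(e^{-L})$ in total variation, and hence in every kernel norm. Taking $L=\lceil C/\delta\rceil$ finishes the proof. ∎

## Appendix C: Distributions with uninformative correlators

### 1. A zero-knowledge encoding

The next lemma is a form of the zero-knowledge PCP theorem [12]. We include a proof, based on the secret-sharing ideas of Ref. [13], because we need both samplers to be efficient.

**Lemma 3.** There are $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\psi$ on $N$ variables to 3-CNF formulas $\psi'$ such that:

1. If $\psi$ is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the clauses of $\psi'$.
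2. From a solution $u$ of $\psi$, a random solution $W$ of $\psi'$ can be sampled in polynomial time.
3. The joint distribution of any $N$ variables of $W$ can be sampled in polynomial time from $\psi$ alone.

*Proof.* Put $t=2N$ and $d=3t$. Take a field $\mathbb F$ of characteristic two and size $O(t)$, with $I=\mathbb F\setminus\{0\}$ of size at least $100t$. For a clause $e$, let $P_e(u)$ be the product of the factors $u_j-\alpha$ over its literals, where $\alpha\in\{0,1\}$ is the value satisfying the literal. Any common zero of the $P_e$ in $\mathbb F^N$ yields a solution of $\psi$, by replacing non-Boolean entries arbitrarily.

*Construction.* For each variable $j$, draw a uniform polynomial $r_j$ of degree at most $t$ with $r_j(0)=u_j$. For each clause, put
$$h_e(X)=P_e\big(r_1(X),\dots,r_N(X)\big)/X,$$
a polynomial of degree at most $d$. For each $r$ among the $r_j$ and $h_e$, independently draw a uniform polynomial $F_r(X,Y)$ of degree at most $d$ in each variable with $F_r(X,0)=r(X)$.

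*View* $i\in I$ lists the coefficients of all rows $F_r(i,\cdot)$ and columns $F_r(\cdot,i)$. An ordered pair of views $(i,i')$ *passes* if:

- for every $r$, row $i$ and column $i'$ agree at $(i,i')$; and
- the values $r(i)$ read from the rows of view $i$ satisfy $P_e(r_1(i),\dots,r_N(i))=i\,h_e(i)$ for every $e$.

Honest views always pass. Encode each view with an explicit binary linear code of constant relative distance $\beta_0$. For each pair, apply Theorem B with $\beta=\beta_0/4$ to the circuit that accepts encodings of passing views. Let $\psi'$ be the conjunction of these formulas, repeated so that their sizes agree within a factor of two. This gives (2).

*Soundness.* Given any assignment, decode each block to a nearest codeword. Suppose that less than $1\%$ of the decoded pairs fail. Theorem A with $\beta=1/10$ gives polynomials $Q_r$ that agree with the rows on at least $98\%$ of $I\times I$. A wrong row disagrees on at least half its entries, so for each $r$ at most $4\%$ of the rows are wrong.

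A clause involves at most four polynomials. Hence
$$P_e\big(Q_{r_1}(X,0),\dots,Q_{r_N}(X,0)\big)=X\,Q_{h_e}(X,0)$$
holds at $0.83|I|>3d$ or more points, and so holds identically. Setting $X=0$ shows that $\psi$ is satisfiable.

For unsatisfiable $\psi$, therefore, at least $1\%$ of the decoded pairs fail. The blocks of each such pair are $\beta_0/4$-far from every accepted input. This gives (1) with $\gamma=\gamma_0/200$.

*Simulation.* Each variable of $W$ is an efficiently computable function of at most two views. It suffices to simulate the views in a set $J\subseteq I$ with $|J|\le t$. The values $r_j(i)$ for $i\in J$ are independent and uniform, and they determine the $h_e(i)$.

Draw these values, interpolate each $r$ on $J$ by some $\tilde r$ of degree at most $d$, and draw $F_{\tilde r}$. Adding
$$(r-\tilde r)(X)\prod_{i\in J}(1-Y/i)$$
is a bijection from the choices of $F_{\tilde r}$ to those of $F_r$. It fixes every row and column indexed by $J$, so the simulated views have the correct distribution. ∎

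### 2. From the encoding to the loss

Add one *flag* variable to those of $\psi'$, for a total of $n_0$ variables. Make $R=n_0^{\lceil5/\epsilon\rceil}$ copies of each, so that $n=n_0R$.

For satisfiable $\psi$, define $p_\psi$ as follows. Draw $W$ from the lexicographically first solution of $\psi$, copy each variable $R$ times, and flip each copy independently with probability $\gamma/12$. Set all copies of the flag to $-1$.

A *check* picks a uniform clause of $\psi'$, together with independent uniform copies of its three variables and of the flag. Define
$$f(x)=\mathbb E_{\rm check}\Big[\mathbf 1[\text{flag}=-1]\Big(\frac\gamma2-\mathbf 1[\text{clause violated}]\Big)\Big].$$
Let $\Lambda$ be the distribution of a uniform subset of the four checked bits. Both $f$ and $\Lambda$ are efficiently computable for every $\psi$. Also $|f|\le1$ and $f(1,\dots,1)=0$.

**Lemma 4.**

1. If $\psi$ is unsatisfiable, then $f\le0$ everywhere.
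2. If $\psi$ is satisfiable, then $\mathbb E_{p_\psi}f\ge\gamma/4$, and $\psi$ gives correlator access to $p_\psi$.
3. We have $\sum_S|\hat f(S)|\le16$, where $f=\sum_S\hat f(S)\chi_S$. For all distributions $p$ and $q$,
$$|\mathbb E_pf-\mathbb E_qf|\le16\sqrt{\mathcal L_\Lambda(p,q)},\qquad \mathcal L_\Lambda(p,q)\le Cn_0^4\operatorname{MMD}^2_{\sqrt n}(p,q).$$

*Proof.* (1) Choosing one copy of every variable gives an assignment of $\psi'$. The checked clause is therefore violated with probability at least $\gamma$, independently of the flag chosen.

(2) Under $p_\psi$, the checked clause is violated only if one of its three bits was flipped. This has probability at most $\gamma/4$.

If $S$ contains $\ell$ non-flag bits, then $\hat p_\psi(S)$ is a known sign times $(1-\gamma/6)^\ell$ times a correlator of at most $\ell$ variables of $W$. For $\ell\le N$, Lemma 3 gives an unbiased estimate. For $\ell>N$, returning zero has error at most $(1-\gamma/6)^N$. If the requested error $\eta$ is smaller than this, then $2^N\le\operatorname{poly}(1/\eta)$. We can then find the solution by exhaustive search and sample $p_\psi$ directly.

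(3) Each check is a function of four bits bounded by one, so $|\hat f(S)|\le16\Lambda(S)$. This gives the bound on $\sum_S|\hat f(S)|$ and, by Cauchy–Schwarz, the first displayed inequality. For the second, $\Lambda(S)\le R^{-|S|}$, while $w(S)\ge\frac34(8n)^{-|S|}$ at $\varsigma^2=n$. Thus $\Lambda(S)\le\frac43(8n_0)^4w(S)$. ∎

Since $n^{-\epsilon}\le n_0^{-5}$, Gaussian loss at most $n^{-\epsilon}$ implies $\mathcal L_\Lambda\le C/n_0$. This is below any fixed $\delta_0$ for large instances, so it suffices to prove Propositions 3 and 4 for $\mathcal L_\Lambda$.

### 3. Proof of Proposition 3

Given integers $Z\ge2$ and $b$, let $\psi$ state that its input is the sorted prime factorization of $Z$, in a fixed format, and that the least prime is at most $b$. Using deterministic primality testing and one variable per gate, $\psi$ has polynomial size and at most one solution. The family consists of the $p_\psi$ for which $\psi$ is satisfiable.

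Shor's algorithm finds the solution with failure probability at most $2^{-n}$, and the rest of the sampling is classical. This gives property 1, and Lemma 4 gives property 2. The circuit can be written down for any $(Z,b)$, whether or not $\psi$ is satisfiable.

Take $\delta_0\le(\gamma/128)^2$. Given $(Z,b)$, run the assumed sampler up to its time bound, and accept if it outputs an $x$ with $f(x)>0$. If $\psi$ is unsatisfiable, we never accept. If it is satisfiable, we accept with probability at least
$$\mathbb E_qf\ge\frac\gamma4-16\sqrt{\delta_0}\ge\frac\gamma8.$$
Repetition and binary search over $b$ find the least prime factor of $Z$. ∎

## Appendix D: IQP circuits with Gaussian phases

*Proof of Proposition 4.* Let $\psi$ be any satisfiable 3-CNF formula, and write $p=p_\psi$. For a small constant $\tau\in(0,1)$, let $\varphi$ be the centered Gaussian process on $\mathbb F_2^n$ with
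$$\mathbb E\,\varphi(z)\varphi(z')=\tau\,\hat p(z+z')+\tau^2\,\mathbf 1[z=z'].$$
The matrix $\hat p(z+z')=\mathbb E_p\chi_z\chi_{z'}$ is positive semidefinite. The process therefore exists, and its covariance is at least $\tau^2$ times the identity.

*The circuit carries the signal.* By Eq. (1), for $S\ne\emptyset$,
$$\mathbb E_\varphi\,\hat p_\varphi(S)=e^{-\tau(1-\hat p(S))-\tau^2}=1-\tau+\tau\hat p(S)+O(\tau^2).$$
The final expression is also valid for $S=\emptyset$. Summing against $\hat f$ and using Lemma 4,
$$\mathbb E_\varphi\mathbb E_{p_\varphi}f=(1-\tau)f(1,\dots,1)+\tau\,\mathbb E_pf+O(\tau^2)\ge\frac{\tau\gamma}4-O(\tau^2).$$
Rounding the phases to $n$ binary places changes this by $O(2^{-n})$. Fix $\tau$ so that the result is at least $\tau\gamma/8$ for large $n$, and set $\delta_0=(\tau\gamma/256)^2$. By Lemma 4, the output $x$ of the assumed algorithm satisfies
$$\Pr[f(x)>0]\ge\mathbb Ef(x)\ge\frac{\tau\gamma}{16},$$
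where the probability includes the choice of $\varphi$.

*The queries can be simulated.* The algorithm makes $Q=\operatorname{poly}(n)$ queries, which we may take to be distinct. Let $y$ be the vector of earlier unrounded values, $\Sigma$ the covariance matrix of the queried points, and $c$ their covariances with the next point. The next value is conditionally Gaussian, with mean $c^\top\Sigma^{-1}y$ and variance
$$\tau+\tau^2-c^\top\Sigma^{-1}c\ge\tau^2.$$

The operator norm of $\Sigma^{-1}$ is at most $\tau^{-2}$. By a union bound, $|\varphi(z)|\le n$ for all $z$, except with probability $o(1)$. Estimating the covariance entries to error $\eta$ therefore changes the conditional mean and variance by at most $\eta\operatorname{poly}(n,Q)$. Since the variance is at least $\tau^2$, the conditional distribution changes by at most $\eta\operatorname{poly}(n,Q)$ in total variation.

Lemma 4 and Hoeffding's inequality provide these estimates from $\psi$ alone. With a sufficiently small $\eta=1/\operatorname{poly}(n)$ and polynomially many bits of arithmetic, we simulate the whole interaction in polynomial time, to total variation error $o(1)$.

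Given an arbitrary $\psi$, run this simulation up to its time bound, and accept if it outputs an $x$ with $f(x)>0$. Satisfiable formulas are accepted with probability at least $\tau\gamma/16-o(1)$, and unsatisfiable formulas are never accepted. Hence 3-SAT is in $\mathsf{RP}$. ∎
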